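# A single polyhedral cone is hard to learn with many cones, under the randomized exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

We study two finite point sets that are separated by a single $l_1$ ball with unknown centre, and hence by one polyhedral conic function. Assuming the randomized exponential time hypothesis, we prove that no polynomial-time algorithm learns such a ball, for every data distribution, with an inverse polynomial advantage over guessing, if its output is a conic classifier. A conic classifier is any Boolean combination of the signs of separable piecewise affine functions, such as hyperplanes, polyhedral conic functions and their linear combinations. Under the same hypothesis, for each fixed $\varepsilon>0$, every polynomial-time separation algorithm needs more than $m^{1-\varepsilon}$ cones on some pairs of $m$-point sets that one cone separates. The bound of $m$ cones due to Gasimov and Ozturk is thus optimal in its exponent. For Boolean combinations of individual cones, the assumption NP $\not\subseteq$ BPP suffices. The hard instances have growing dimension and very small relative margin.

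*Keywords:* Separability; Polyhedral conic functions; Classification; Weak learning; Hardness of approximation

## 1. Introduction

Let $A$ and $B$ be disjoint finite sets in $\mathbb R^n$. Linear programming (LP) decides whether one hyperplane separates them, while the same question for two hyperplanes is NP-complete [1]. Methods using several hyperplanes were developed by Astorino and Gaudioso [2] and Bagirov [3]. Gasimov and Ozturk [4] introduced the polyhedral conic functions (PCFs)

$$g(x)=w'(x-a)+\xi\|x-a\|_1-\gamma. \tag{1}$$

Once the vertex $a$ is fixed, fitting (1) is an LP. Their algorithm places vertices at points of $A$ and separates $A$ from $B$ by the minimum of at most $|A|$ such functions. They observed that the number of cones depends strongly on the vertices, considered making the vertex a decision variable, and reported over-fitting. Later variants add cones by nonconvex optimization [5], revise the algorithm to improve generalization [6], or weight the coordinates separately [7].

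These observations raise a basic question. If one cone separates the data, can an efficient algorithm find a few cones that do so, or any combination of cones that predicts well?

There is no statistical obstacle. The $l_1$ balls have VC dimension $O(n\log n)$ [8], so a ball consistent with $O(n\log n)$ random examples attains any fixed accuracy [9]. For the two other standard norms there is no computational obstacle either. A separating Euclidean ball is found by one LP, and a separating $l_\infty$ ball can be replaced by the smallest box containing $A$.

The closest known lower bounds concern other targets. Alekhnovich et al. [10] showed that DNF formulas are hard to learn by unions of half-spaces. Khot and Saket [11] showed that an intersection of two half-spaces is hard to learn weakly by any function of a constant number of half-spaces, and Ghoshal and Saket [12] extended this to two-term DNF formulas. Klivans and Sherstov [13] proved cryptographic hardness, for arbitrary classifiers, when the target is an intersection of $n^\varepsilon$ general half-spaces. These results do not apply to an $l_1$ ball, which has fixed facet directions and only $n+1$ parameters.

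In this paper we answer the question negatively, in the worst case over the data. We assume the *randomized exponential time hypothesis* (rETH, see [14]): for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$. The learner may use any polynomial number of cones with arbitrary vertices, add and subtract them, and combine the signs of the results by an arbitrary rule. We show that it still cannot predict noticeably better than a coin.

The proof constructs a linear system in random stages. For a satisfiable formula, the system can be solved stage by stage by a rule that is rarely nonzero. For an unsatisfiable formula, every stage-by-stage rule fails with noticeable probability. A folding identity stores the first rule in the centre of a ball. The slopes of any separable function form a stage-by-stage rule, so no such function can follow the data in the unsatisfiable case.

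Several ingredients have precedents. Oppositely labelled points are paired in [12]. Our local equations are of Sherali–Adams type [15], and low-rank solutions of such equations are rounded in [16]. Large blocks of variables with short lists appear in [17], hashing is used to enlarge approximation gaps in [18], and repeated folding is familiar from neural networks [19].

Section 2 defines the classifiers and presents the algorithm generating hard data. Section 3 applies it to classification and separation. Section 4 discusses the scope of the results.

## 2. Conic classifiers and the generating algorithm

We number the coordinates $x_0,\dots,x_{n-1}$ and put $e=(1,0,\dots,0)$. Logarithms are to base 2.

**Definition 2.1** A function $g(x)=\sum_i g_i(x_i)$ has *order* $q\ge1$ if for each $i$ there are at most $q$ real numbers, called *knots*, such that $g_i$ is affine on each open interval into which they divide $\mathbb R$. Continuity is not required. A *conic classifier of size* $k$ is a function

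$$h(x)=F(\operatorname{sgn}g^1(x),\dots,\operatorname{sgn}g^L(x)),$$

where $F:\{-1,0,1\}^L\to\{-1,1\}$ is arbitrary and the orders of $g^1,\dots,g^L$ sum to at most $k$.

Affine functions, PCFs and coordinate-weighted PCFs have order 1. A linear combination of $q$ PCFs has order $q$. Conic classifiers therefore include the separating functions of [2–4], decision trees with hyperplanes or PCFs at their nodes, ensembles of such trees, and additive piecewise linear models.

We say that $g$ *cuts* a point $x$ if $\operatorname{sgn}g(x-e)\ne\operatorname{sgn}g(x+e)$. If none of $g^1,\dots,g^L$ cuts $x$, then $h(x-e)=h(x+e)$.

The first lemma allows an $l_1$ norm to subtract an absolute value. Fix an integer $H\ge1$. For an odd integer $\kappa$ with $|\kappa|<2^H$, put

$$\kappa_0=\kappa,\qquad \kappa_{l+1}=|\kappa_l|-2^{H-l-1}\quad(0\le l\le H-2),\qquad \Phi(\kappa)=(\kappa_0,\dots,\kappa_{H-1}).$$

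**Lemma 2.2** *For odd integers $\kappa,\eta$ of absolute value less than $2^H$,*

$$\|\Phi(\kappa)+\Phi(\eta)\|_1=\|\Phi(\kappa)\|_1+\|\Phi(\eta)\|_1-|\kappa-\eta|. \tag{2}$$

*Proof* By induction, $\kappa_l$ and $\eta_l$ are odd and have absolute value less than $2^{H-l}$. In particular, $|\kappa_{H-1}|=|\eta_{H-1}|=1$. For every $l$,

$$|\kappa_l+\eta_l|+|\kappa_l-\eta_l|=|\kappa_l|+|\eta_l|+\bigl||\kappa_l|-|\eta_l|\bigr|,$$

since both sides equal $2\max(|\kappa_l|,|\eta_l|)$. The last term equals $|\kappa_{l+1}-\eta_{l+1}|$ for $l<H-1$ and vanishes for $l=H-1$. Summing over $l$ gives (2). ■

**Example 2.3** For $H=3$ we have $\Phi(5)=(5,1,-1)$ and $\Phi(-1)=(-1,-3,1)$. Their sum has norm $6=7+5-6$.

### 2.1 A random linear system

Let $\varphi$ be a 3-CNF formula without repeated clauses. By adding unused variables, assume that it has $\nu=\omega^3$ variables, with $\omega$ a large integer. Put $T=\omega^2$ and divide the variables into groups $W_1,\dots,W_\omega$ of size $T$. Call a quantity *moderate* if it is at most $2^{O(T\log\omega)}=2^{O(\nu^{2/3}\log\nu)}$.

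Let $\mathcal P$ be the space of real functions on $\{0,1\}^\nu$ given by polynomials of degree at most $T+3$. We identify a linear functional on $\mathcal P$ with its vector of values on the multilinear monomials, and write $\|\cdot\|$ for the maximum norm. For each clause, let $\chi$ be the indicator that the clause is violated. It is a product of at most three literals, that is, factors $s_j$ or $1-s_j$.

The unknowns are functionals $u$ and $u_{i,v}$, for $1\le i\le\omega$ and $v\in\{0,1\}^{W_i}$. Together they form a vector $z\in\mathbb R^S$, where $S=(1+\omega2^T)\dim\mathcal P$ is moderate.

A *state* is a tuple $C=(C_1,\dots,C_\omega)$ of nonempty sets $C_i\subseteq\{0,1\}^{W_i}$. Its *local equations* are

$$u(\chi f)=0\quad\text{for every clause and every monomial } f \text{ of degree at most } T, \tag{3}$$

$$u=\sum_{v\in C_i}u_{i,v}\quad\text{for every } i, \tag{4}$$

$$u_{i,v}(f)=u_{i,v}(f|_{W_i=v})\quad\text{for all } i,v \text{ and all monomials } f\in\mathcal P. \tag{5}$$

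Written in coordinates, these equations have coefficients in $\{0,\pm1\}$.

**Lemma 2.4** *Let $z$ satisfy (3)–(5) with $u\ne0$, and put $L_i=\{v\in C_i:u_{i,v}\ne0\}$. If $|L_i|\le2^\omega$ for all $i$, then $\varphi$ is satisfiable.*

*Proof* By (4), each $L_i$ is nonempty. By (4) and (5), $u$ annihilates every $f\in\mathcal P$ that vanishes on $\{s:s|_{W_i}\in L_i\}$.

Choose a basis of the functions on $L_i$ from the monomials in $W_i$, greedily in order of increasing degree. Each monomial in $W_i$ then agrees on $L_i$ with a combination of basis monomials of no larger degree. Let $\pi_i:\mathcal P\to\mathcal P$ make this replacement in the $W_i$-part of every monomial. The previous paragraph gives $u(f)=u(\pi_if)$, and hence $u(f)=u(\pi_1\cdots\pi_\omega f)$.

Put $L=L_1\times\dots\times L_\omega$. Products of basis monomials are linearly independent on $L$. Thus, if $f$ vanishes on $L$, then $\pi_1\cdots\pi_\omega f=0$ and $u(f)=0$. Consequently

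$$u(f)=\sum_{s\in\Sigma}c_sf(s)\qquad(f\in\mathcal P)$$

for some nonempty $\Sigma\subseteq L$ and nonzero numbers $c_s$.

We have $|\Sigma|\le2^T$. As long as more than one point remains, choose a variable on which the remaining points differ and keep the smaller class. This produces a product $\mu$ of at most $T$ literals that equals 1 at exactly one point $s^*\in\Sigma$. By (3), every clause satisfies $0=u(\chi\mu)=c_{s^*}\chi(s^*)$. Hence $s^*$ satisfies $\varphi$. ■

For $0\le b\le c\le T$ and $1\le d\le64T$, choose independently a uniformly random partition $\Pi_{c,b,d}$ of $\{1,\dots,2^c\}$ into $2^b$ equal parts. Call this family *good* if the following holds for every $c$ and every nonempty $L\subseteq\{1,\dots,2^c\}$: some $\Pi_{c,b,d}$ has at least $|L|$ parts, and at least $1/32$ of them meet $L$ in exactly one point.

**Lemma 2.5** *The family is good with probability $1-o(1)$.*

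*Proof* Let $\ell=|L|$. If $8\ell>2^c$, use the partition into singletons. Otherwise choose $b\le c$ with $8\ell\le2^b<16\ell$.

Place the elements of $L$ one at a time in the random partition. Whatever the earlier placements, the next element enters an occupied part with probability at most $\ell/2^b\le1/8$. By Hoeffding's inequality, at least $\ell/4$ such collisions occur with probability at most $\exp(-\ell/32)$. If there are fewer, then at least $\ell/2>2^b/32$ parts meet $L$ exactly once.

All $64T$ partitions therefore fail with probability at most $\exp(-2T\ell)$. The union bound gives $(T+1)\sum_{\ell\ge1}2^{T\ell}\exp(-2T\ell)=o(1)$. ■

Fix the partitions and start from the state with $C_i=\{0,1\}^{W_i}$ for all $i$. A *move* consists of two random choices.

1. Choose a *type* $(i,b,d)$ uniformly, with $1\le i\le\omega$, $1\le b\le T$ and $1\le d\le64T$. There are $\Lambda=64\omega T^2$ types. If $|C_i|=2^c$, list $C_i$ lexicographically and partition it by $\Pi_{c,\min(b,c),d}$.
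2. Choose a part $K$ uniformly and replace $C_i$ by $K$.

A *history* is a sequence of at most $T$ moves, and a *run* is a history of length $T$. The *system of a run* has unknowns $z^0,\dots,z^T\in\mathbb R^S$. It imposes on $z^j$ the local equations of the state after $j$ moves, together with

$$u^0(1)=1,\qquad u^{j+1}=\sum_{v\in K}u^j_{i,v}\quad(0\le j<T), \tag{6}$$

where $i$ and $K$ belong to move $j+1$. The number of equations is moderate and does not depend on the run.

A *strategy* assigns a vector in $\mathbb R^S$ to every history. On a run, it supplies $z^j$ as a function of the first $j$ moves only. Put

$$Q=\Lambda^T,\qquad \beta=(32\Lambda)^{-T},\qquad \Gamma=S!,\qquad \tau=\tfrac12(2\Gamma)^{-T}.$$

The numbers $Q$, $1/\beta$ and $\log(1/\tau)$ are moderate.

**Lemma 2.6**

(i) *If $\varphi$ is satisfiable, some strategy with values in $\{0,1\}^S$ solves the system of every run and is nonzero on at most $Q$ histories of each length.*

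(ii) *If $\varphi$ is unsatisfiable and the partitions are good, every strategy violates some equation of a random run by more than $\tau$ with probability at least $\beta$.*

*Proof* (i) Let $s^*$ satisfy $\varphi$. Define $z^*$ by $u(f)=f(s^*)$, with $u_{i,v}=u$ for $v=s^*|_{W_i}$ and $u_{i,v}=0$ otherwise. Answer $z^*$ if $s^*\in C_1\times\dots\times C_\omega$, and answer 0 otherwise. This satisfies (3)–(6). For each sequence of types, exactly one sequence of parts retains $s^*$, which gives the bound $Q$.

(ii) We first prove a claim about one state. Suppose that $\|u\|>\theta>0$ and that $z$ satisfies the local equations within $\theta/\Gamma$. Call a part $K$ of $C_i$ *heavy* if $\|\sum_{v\in K}u_{i,v}\|>\theta/\Gamma$. We claim that some type has more than $2^\omega$ parts, of which at least $1/32$ are heavy.

Suppose not. Add to the local equations the equations $\sum_{v\in K}u_{i,v}=0$ for all parts, of all types, that are not heavy.

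Every exact solution $\tilde z$ of this enlarged system has $\tilde u=0$. Indeed, if $\tilde u\neq0$, Lemma 2.4 applied to $\tilde z$ gives a set $L_i$ with $|L_i|>2^\omega$. By goodness, some type has more than $2^\omega$ parts, at least $1/32$ of which meet $L_i$ exactly once. For these parts $\sum_{v\in K}\tilde u_{i,v}\ne0$, so they must all be heavy, contrary to the supposition.

Each coordinate of $u$ is therefore a linear combination of at most $S$ independent rows of the enlarged system. The rows have entries in $\{0,\pm1\}$, so Cramer's rule bounds each coefficient by $(S-1)!$ in absolute value. Since $z$ satisfies every row within $\theta/\Gamma$, we obtain $\|u\|\le\theta$. This contradiction proves the claim.

Now fix a strategy and put $\theta_j=\frac12(2\Gamma)^{-j}$. Call a history of length $j$ *failed* if one of the equations imposed so far on $z^0,\dots,z^j$ is violated by more than $\tau$. Call it *alive* if it is not failed, $\|u^j\|>\theta_j$, and each of its moves used a partition with more than $2^\omega$ parts.

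By (6), the empty history is failed or alive. Extensions of failed histories are failed. For an alive history of length $j<T$, apply the claim with $\theta=\theta_j$. With probability at least $1/(32\Lambda)$, the next move selects the resulting type and a heavy part. The extended history is then failed, or else it is alive because

$$\|u^{j+1}\|>2\theta_{j+1}-\tau\ge\theta_{j+1}.$$

A random run is thus failed or alive with probability at least $\beta$. No run is alive, since the product $\prod_i|C_i|$ starts at $2^{\omega T}$ and cannot be divided $T$ times by numbers exceeding $2^\omega$. ■

### 2.2 The generating algorithm

Take $J=\nu/\beta$ independent runs, each with its own unknowns, and write their joint system as $Ez=r$. It has $N=J(T+1)S$ unknowns and a moderate number $R$ of equations. The vector $r$ has one entry 1 for each run, and its other entries are 0.

Encode histories by distinct positive integers less than $2^{2T^2}$, writing a leading 1 followed by the moves in binary. If unknown number $p$ is a coordinate of $z^j$ in some run, its *address* $\alpha_p$ is the code of the first $j$ moves of that run.

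The following algorithm is initialized once. Each execution of Steps 1–3 then produces an independent random point.

*Initialization Step:* Choose the partitions. Put

$$n_1=2NQ,\qquad M=2^\nu n_1/\tau,\qquad Y=RM,\qquad G=2Y(M+2).$$

Let $H$ be least with $2^H>G(2^{2T^2}+1)$, and put $n=1+n_1(H+1)$.

*Step 1:* Choose the $J$ runs. Independently and uniformly, choose $\lambda\in\{1,\dots,M\}^R$ and $\rho\in\{Y+1,\dots,Y+MY\}$. Put $y=E'\lambda$, so that $|y_p|\le Y$.

*Step 2:* For $1\le p\le N$ and $\sigma=\pm1$, put $\kappa_{p,\sigma}=G\alpha_p+1+2\sigma\rho$. For each $1\le l\le Q$, form the block

$$X_{p,l,\sigma}=\bigl(\kappa_{p,\sigma}+\sigma y_p,\ \Phi(\kappa_{p,\sigma})\bigr)\in\mathbb Z^{H+1}.$$

*Step 3:* Output the point $X\in\mathbb Z^n$ consisting of the coordinate

$$X_0=-2\lambda'r-\sum_{p,l,\sigma}\|\Phi(\kappa_{p,\sigma})\|_1 \tag{7}$$

followed by the $n_1$ blocks.

**Theorem 2.7** *The dimension $n$ and the running time are at most $2^{O(\nu^{2/3}\log\nu)}$. Moreover:*

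(i) *The coordinates of $X\pm e$ are less than $2^n$ in absolute value, and $X_0$ takes each value with probability at most $2^{-\nu}$.*

(ii) *If $\varphi$ is satisfiable, there are $a\in\mathbb Z^n$ and $\gamma\ge1$ such that every output satisfies*

$$\|X-e-a\|_1=\gamma-1,\qquad \|X+e-a\|_1=\gamma+1.$$

(iii) *If $\varphi$ is unsatisfiable and the partitions are good, every function of order $q$ cuts $X$ with probability at most $6q\,2^{-\nu}$.*

*Proof* Both $n_1$ and $H=O(\log M+\log R+T^2)$ are moderate, which gives the bounds on dimension and time.

(i) All coordinates of $X$ are at most $(n_1+1)2^{H+1}<2^n-1$ in absolute value. Fix every random choice except the multiplier of one equation $u^0(1)=1$. Then $X_0$ is uniform on $M$ values spaced by 2.

(ii) Take the strategy of Lemma 2.6(i), and let $z^*$ be the resulting solution of $Ez=r$. For each $p$, list once each address at which the strategy gives unknown $p$ the value 1. Pad the list with zeros to obtain $\zeta_{p,1},\dots,\zeta_{p,Q}$. These numbers do not depend on the choices in Step 1. Define

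$$\eta_{p,l}=G\zeta_{p,l}+1,\qquad a_{p,l,\sigma}=\bigl(\eta_{p,l},-\Phi(\eta_{p,l})\bigr),\qquad a_0=-2^n.$$

Write $\kappa=\kappa_{p,\sigma}$ and $\eta=\eta_{p,l}$. Both are odd and less than $2^H$ in absolute value. Since $Y\le2\rho\le G-Y$, we have $|\kappa-\eta|\ge Y\ge|y_p|$. Lemma 2.2 therefore gives

$$\|X_{p,l,\sigma}-a_{p,l,\sigma}\|_1=\sigma y_p\operatorname{sgn}(\kappa-\eta)+\|\Phi(\kappa)\|_1+\|\Phi(\eta)\|_1. \tag{8}$$

The sign of $\kappa-\eta$ is $\sigma$ when $\alpha_p=\zeta_{p,l}$, and is independent of $\sigma$ otherwise. Hence the first terms on the right of (8), summed over all blocks, give

$$2y'z^*=2\lambda'Ez^*=2\lambda'r.$$

Adding $|X_0\pm1-a_0|=X_0\pm1+2^n$ and using (7) proves (ii), with

$$\gamma=2^n+\sum_{p,l,\sigma}\|\Phi(\eta_{p,l})\|_1.$$

(iii) Let $g$ have order $q$. Write $g_0$ for its summand in $x_0$, and $g_{p,l,\sigma}$ for its summand in the first coordinate of a block. Call an outcome *exceptional* if $[X_0-1,X_0+1]$ contains a knot of $g_0$, or if some interval $[\kappa_{p,\sigma}-Y,\kappa_{p,\sigma}+Y]$ contains a knot of $g_{p,l,\sigma}$.

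By the proof of (i), each knot of $g_0$ contributes probability at most $2/M$. Given the runs, $\kappa_{p,\sigma}$ is uniform on $MY$ values spaced by 2. Each knot of $g_{p,l,\sigma}$ thus contributes at most $(Y+1)/(MY)\le2/M$. Exceptional outcomes have total probability at most

$$2q(n_1+1)/M\le2q\,2^{-\nu}. \tag{9}$$

In any other outcome, $[X_0-1,X_0+1]$ lies in one of the at most $q+1$ intervals on which $g_0$ is affine. Fix such an interval $I$, with slope $c$. No cut occurs in $I$ if $c=0$, so assume $c\ne0$. Fix also $\rho$, and define, for all choices of the runs,

$$z_p=\frac1{2c}\sum_{l,\sigma}\sigma\,\dot g_{p,l,\sigma}(G\alpha_p+1+2\sigma\rho), \tag{10}$$

where the dot denotes the slope immediately to the right of the argument.

The number $z_p$ depends only on the address $\alpha_p$. Thus (10) defines a strategy for each of the $J$ independent runs. By Lemma 2.6(ii), some entry of $Ez-r$ exceeds $\tau$ in absolute value, except with probability $(1-\beta)^J\le2^{-\nu}$.

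In a nonexceptional outcome with $X_0\in I$, each $g_{p,l,\sigma}$ is affine between $\kappa_{p,\sigma}$ and $\kappa_{p,\sigma}+\sigma y_p$. The coordinates $\Phi(\kappa_{p,\sigma})$ do not depend on $\lambda$. Hence

$$\frac{g(X)}{2c}=y'z-\lambda'r+\psi=\lambda'(Ez-r)+\psi,$$

where $\psi$ is determined by $I$, $\rho$ and the runs. Also $g(X\pm e)=g(X)\pm c$. A cut therefore implies

$$|\lambda'(Ez-r)+\psi|\le\tfrac12. \tag{11}$$

If an entry of $Ez-r$ exceeds $\tau$ in absolute value, fix all the other multipliers. At most $1/\tau+1$ values of the remaining multiplier satisfy (11), and $(1/\tau+1)/M\le2^{-\nu}$.

Each interval $I$ thus contributes at most $2\cdot2^{-\nu}$. Together with (9), the probability of a cut is at most $(2q+2(q+1))2^{-\nu}\le6q\,2^{-\nu}$. ■

### 2.3 A modified algorithm for functions of order one

For functions of order 1, a construction of polynomial size suffices. We start from the NP-complete problem PARTITION: given positive integers $b_1,\dots,b_d$ with $d\ge2$, decide whether $\sum_i s_ib_i=0$ for some $s\in\{-1,1\}^d$. Let $\nu$ be their total binary length, assumed large. Then $d\le\nu$ and $D=\sum_ib_i\le2^\nu$.

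Put $M=2^{3\nu+5}$ and $\langle t\rangle=\max(-M,\min(t,M))$. Choose independent uniform integers $\lambda\in[1,M]$ and $t_{ij}\in(-3M,3M]$, for $1\le i\le d$ and $1\le j\le4\nu$. Output $X=(X_0,(y_i),(t_{ij}))$, where

$$X_0=-\sum_{i,j}\max(|t_{ij}|,M),\qquad y_i=\lambda b_i+\sum_j\langle t_{ij}\rangle.$$

This takes polynomial time, and $n=1+d+4d\nu$.

**Theorem 2.8** *This point has property (i) of Theorem 2.7. It has property (ii) if the PARTITION instance is solvable. Otherwise, every function of order 1 cuts it with probability at most $6\cdot2^{-\nu}$.*

*Proof* The coordinates are at most $2^{4\nu+6}$ in absolute value, and $n>8\nu$. Divide the range of $t_{ij}$ into the *zones* $(-3M,-M]$, $(-M,M]$ and $(M,3M]$. Except with probability at most $3^{-4\nu}$, some $t_{ij}$ lies in an outer zone. Thus each value of $X_0$ has probability at most $3^{-4\nu}+1/(2M)\le2^{-\nu}$.

Suppose that $s$ is a solution. Give the centre $a$ the entries $-2^n$, $-s_i2^n$ and $s_iM$ in the positions of $X_0$, $y_i$ and $t_{ij}$, respectively. Since $|t-s_iM|=\max(|t|,M)-s_i\langle t\rangle$,

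$$\|X\pm e-a\|_1=(d+1)2^n+\lambda\sum_is_ib_i\pm1=(d+1)2^n\pm1.$$

Now suppose that there is no solution, and let $g$ have order 1. The probability that $X_0$ is within 1 of its knot, or that some $y_i$ equals its knot, is at most $3\cdot2^{-\nu}+d/M$.

Otherwise there are at most $2^{d+1}$ choices of affine pieces in these coordinates. Fix one choice. A cut requires a nonzero slope in $x_0$, so divide $g$ by that slope. If $z_i$ is the resulting slope in $y_i$, a cut implies $|\Psi|\le1$, where

$$\Psi=\text{const}+\lambda\sum_iz_ib_i+\sum_{i,j}\bigl(g_{ij}(t_{ij})-f_i(t_{ij})\bigr),\qquad f_i(t)=\max(|t|,M)-z_i\langle t\rangle.$$

If every $z_i$ is within $1/(2D)$ of $1$ or $-1$, then $|\sum_i z_ib_i|\ge1/2$. In this case $\Pr(|\Psi|\le1)\le5/M$.

If not, then for some $i$ the slopes $-1,-z_i,1$ of $f_i$ on the three zones are pairwise more than $1/(2D)$ apart. Each $g_{ij}$ has at most two slopes. It therefore has a zone on which every slope of $g_{ij}-f_i$ exceeds $1/(4D)$ in absolute value. Some $t_{ij}$ falls in its such zone, except with probability $(2/3)^{4\nu}\le4^{-\nu}$. Given all the zones and the other variables, at most $2(8D+1)+1$ of its $2M$ values satisfy $|\Psi|\le1$.

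In both cases $\Pr(|\Psi|\le1)\le4^{-\nu}+10D/M$. The probability of a cut is at most

$$3\cdot2^{-\nu}+d/M+2^{d+1}(4^{-\nu}+10D/M)\le6\cdot2^{-\nu}.\qquad■$$

## 3. Application to classification and separation problems

An algorithm outputs a conic classifier by listing its functions with rational data and giving a Boolean circuit for $F$. Such an output can be checked and evaluated in polynomial time. The size of the classifier is at most the length of the output.

### 3.1 Test accuracy

Consider any distribution on integer points with coordinates less than $2^n$ in absolute value. Label the points $-1$ inside an unknown $l_1$ ball and $1$ outside it. A *$t$-learner* is a randomized algorithm that draws labelled examples and runs in time $t(n)$. For all large $n$, and every such distribution and ball, it must output with probability at least $2/3$ a conic classifier of accuracy at least $1/2+1/t(n)$.

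**Theorem 3.1**

(i) *Assume rETH and let $0<\varepsilon<1/2$. There is no $t$-learner with $t(n)=2^{(\log n)^{3/2-\varepsilon}}$. In particular, there is none with polynomial $t$.*

(ii) *Assume NP $\not\subseteq$ BPP. There is no $t$-learner with polynomial $t$ that uses only functions of order 1.*

*Proof* (i) Suppose that there is a $t$-learner. Given $\varphi$, initialize the algorithm of Section 2.2. Supply the learner with examples $(X+\sigma e,\sigma)$, where $\sigma$ is an independent uniform sign. Since $\log n=O(\nu^{2/3}\log\nu)$, we have $t=t(n)=2^{o(\nu)}$.

Stop the learner after $t$ steps, and reject unless it has produced a classifier $h$ in the required format. Using $O(t^2)$ fresh examples, estimate the accuracy of $h$ within $1/(4t)$ with probability at least $0.99$. Accept if the estimate is at least $1/2+1/(2t)$.

If $\varphi$ is satisfiable, the labels come from one ball by Theorem 2.7(ii). We then accept with probability at least $0.65$.

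If $\varphi$ is unsatisfiable, the partitions are good with probability $1-o(1)$. In that case Theorem 2.7(iii) shows that every classifier $h$ of size $t$ has accuracy at most

$$\tfrac12+\tfrac12\Pr\bigl(h(X-e)\ne h(X+e)\bigr)\le\tfrac12+3t\,2^{-\nu}<\tfrac12+\tfrac1{4t}.$$

We then accept with probability at most $0.01+o(1)$. A constant number of repetitions decides 3-SAT in time $2^{o(\nu)}$, contrary to rETH.

(ii) Use Theorem 2.8 instead, and reject outputs containing functions with more than one knot in a coordinate. The same procedure decides PARTITION in randomized polynomial time. ■

### 3.2 The number of cones

The next theorem concerns explicitly given sets and the error on those sets.

**Theorem 3.2** *Assume rETH and let $0<\varepsilon<1/2$. Given disjoint sets $A,B\subset\mathbb Z^n$ with $|A|=|B|=m$ and $n\le m^\varepsilon$, no randomized polynomial-time algorithm distinguishes the following cases with bounded error:*

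(a) *One function $\|x-a\|_1-\gamma$ is negative on $A$ and positive on $B$.*

(b) *Every conic classifier of size $m^{1-\varepsilon}$ misclassifies at least a fraction $1/2-\varepsilon$ of $A\cup B$.*

*If (b) is restricted to classifiers using only functions of order 1, the assumption NP $\not\subseteq$ BPP suffices.*

*Proof* Generate $m=\lceil n^{2/\varepsilon}\rceil$ independent points $X^1,\dots,X^m$ by the algorithm of Section 2.2. Put

$$A=\{X^j-e:1\le j\le m\},\qquad B=\{X^j+e:1\le j\le m\}.$$

This takes time $2^{o(\nu)}$. By Theorem 2.7(i), the $2m$ points are distinct with probability $1-o(1)$. If $\varphi$ is satisfiable, (a) holds. It remains to prove that (b) holds with probability $1-o(1)$ when $\varphi$ is unsatisfiable and the partitions are good.

We first count the sign vectors of functions of order $q$ on $4m$ given points. Each of the $nq$ knots has at most $8m+1$ positions relative to the coordinate values of the points. Once these positions are fixed, the values of the function are linear forms in $P=n(3q+2)$ parameters: two for each interval and one for each knot. These forms have at most $\sum_{i\le P}2^i\binom{4m}{i}\le(8m+1)^P$ sign vectors. The total is at most $(8m+1)^{6nq}$.

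We now use the standard double-sampling argument (see [9]). Fix $q\le m$ and put $\ell_q=7nq\log(8m+1)$. Suppose that some $g$ of order $q$ cuts at least $\ell_q$ of the points $X^j$. By Theorem 2.7(iii), this $g$ cuts no point of a second independent sample of size $m$ with probability at least $1-6qm2^{-\nu}\ge1/2$.

Randomly interchange corresponding points of the two samples. For a fixed sign vector, the probability that at least $\ell_q$ cut points lie in the first sample and none in the second is at most $2^{-\ell_q}$. Hence such a $g$ exists with probability at most

$$2(8m+1)^{6nq}\,2^{-\ell_q}=2(8m+1)^{-nq}.$$

The sum of these bounds over $q$ is $o(1)$.

With probability $1-o(1)$, therefore, every classifier of size $m^{1-\varepsilon}$ distinguishes $X^j-e$ from $X^j+e$ for at most

$$7n\,m^{1-\varepsilon}\log(8m+1)=o(m)$$

indices $j$. Every other pair contributes one error, which proves (b). A polynomial-time distinguisher would thus contradict rETH.

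For the last assertion, use Theorem 2.8 and take only $q=1$. The reduction then runs in polynomial time. ■

**Corollary 3.3** *Assume NP $\not\subseteq$ BPP and let $0<\varepsilon<1/2$. Every deterministic polynomial-time algorithm that separates finite sets by a point-wise minimum of PCFs uses more than $m^{1-\varepsilon}$ functions on infinitely many pairs of $m$-point sets that a single PCF separates.*

*Proof* Otherwise, counting the functions in its output would distinguish (a) from the order-one version of (b) on all sufficiently large instances. ■

The algorithm of Gasimov and Ozturk uses at most $m$ functions on every such pair [4]. Under the stated assumption, no efficient rule for choosing vertices improves the exponent in that guarantee.

## 4. Conclusions

A single $l_1$ ball can be learned from few examples, and by one LP when its centre is known. Under rETH, an unknown centre rules out even weak learning by conic classifiers in polynomial time. On the hard distributions, an efficient PCF algorithm still fits the training set perfectly, although it cannot guarantee a noticeable advantage on new points. This worst-case over-fitting cannot be removed by better vertices, by trees of cones, or by sums of cones.

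The results have three limits. They concern worst-case data in growing dimension, and do not account for performance on particular benchmarks. The constructed points have margin 1 and very large coordinates, so data with a substantial relative margin are not covered. Finally, the output must be a conic classifier, which leaves out general kernel machines and general ReLU networks of polynomial size.

We do not settle whether one $l_1$ ball can be learned in polynomial time with unrestricted output. The barriers in [20] suggest that a negative answer would need a cryptographic assumption.
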